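# The exact price of jerk and delay in online convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies online convex optimization when the decisions drive a physical system and must vary smoothly. Minimax regret rates are known for delayed feedback and for limits on the speed of the decisions, but a vehicle is also limited in acceleration and jerk. We determine the minimax value of regret plus quadratic input cost for every scalar linear plant with an integrator, applied to each coordinate. The value is an explicit function of the delay, the non-minimum-phase zeros and a Bode-type integral of the gain. When the input weight is proportional to $\sqrt T$ and the dimension exceeds the plant order by at least two, the additive error of the formula tends to zero as the horizon $T$ grows. A filtered gradient method attains it. For a dominant weight $\lambda$ on the squared $r$th difference, the value is asymptotic to $C_r\lambda^{1/(4r-1)}T^{(2r-1)/(4r-1)}$, with $C_r$ in closed form. We also find the minimax order of dynamic regret under a hard limit on the $r$th difference. When the limit is stringent, this order is attained even with delayed two-point bandit feedback and time-varying constraints.

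## 1 | INTRODUCTION

Online optimization is increasingly used to operate generators, robots and automated vehicles. An agent commits to a decision, observes a convex cost, and is judged by its regret against a benchmark. Distributed methods of this kind handle coupled constraints and bandit feedback [1, 2]. Inoue, Hayashi and Takai [1] added communication delays and applied their method to vehicles crossing an intersection. The resulting control inputs varied strongly. They left for future work the inclusion of jerk constraints, which govern passenger comfort [3], and stressed the need to balance comfort against performance. This paper asks what the best possible balance is.

For unit-Lipschitz costs on the unit ball, gradient descent [4] has regret $\sqrt T$, and this is the exact minimax value in dimension at least three [5]. For a fixed delay, it is optimal to interleave independent copies of an undelayed algorithm [6]. The optimal orders are also known for moving benchmarks [7] and two-point feedback [8, 9]. Adversarial constraints are treated in [10, 11].

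Smoothness has mostly been measured by first differences. Wang et al. [12] found the minimax order under a budget on total movement. Ramp constraints are studied in [13], and time-varying movement costs in [14, 15]. Costs on higher differences appear in [16], which studies competitive ratios for strongly convex costs with information about the current cost. In [17], higher differences describe the benchmark rather than the agent. If jerk is controlled through first differences, a quadratic weight $\lambda$ adds a term of order $(\lambda T)^{1/3}$ to the regret, and a hard limit $\varepsilon$ adds a term of order $1/\varepsilon$. We show that both are polynomially suboptimal.

More general dynamics are covered by online learning with memory [18, 19] and online control [20]. These theories give $\sqrt T$ bounds, up to logarithms, with constants that hold over a class of systems. They do not identify the value for a given plant. Regret-optimal control [21] has exact solutions, but for a known quadratic cost.

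The contributions of this paper are as follows.

- **An exact value for every plant with an integrator.** The minimax value of regret plus $\lambda$ times the input energy is
$$\min_{\alpha>0}\left\{\frac{\Lambda(2\alpha\lambda)}{2\alpha}+\frac{\alpha T}{2}\right\},$$
up to the vanishing error in Theorem 1. Here $\Lambda$ is the least quadratic cost of tracking a unit step, a classical quantity in the theory of performance limitations [22, 23]. To our knowledge, its role in adversarial regret is new.
- **Sharp laws for acceleration and jerk.** When the penalty dominates the delay, the values are asymptotic to $1.33\,\lambda^{1/7}T^{3/7}$ and $1.55\,\lambda^{1/11}T^{5/11}$, respectively. Theorem 2 gives the exact constants.
- **Hard limits.** A jerk limit $\varepsilon$ adds a term of order $T^{2/5}\varepsilon^{-1/5}$ to the minimax static regret. Theorem 3 treats every order of difference, together with moving benchmarks, delay, time-varying constraints and two-point feedback.

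Section 2 formulates the two problems, and Section 3 presents the algorithms. Section 4 states the results. Section 5 works out the case of jerk, and Section 6 concludes. The proofs are in the appendices.

## 2 | PROBLEM FORMULATION

### 2.1 | Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B^n$ for the closed unit ball, $\Pi_{\mathcal X}$ for the projection onto $\mathcal X$, and $[a]_+=\max\{a,0\}$. Iterations are $k=1,\dots,T$, with $T\ge2$. Signals vanish for $k\le0$.

The symbol $z$ denotes both a complex variable and the backward shift, $(zx)_k=x_{k-1}$. We put $\Delta=1-z$. A power series $F=\sum_{j\ge0}F_jz^j$ is *stable* if it is analytic near the closed unit disc. The norms of its coefficient sequence are $\|F\|_1$ and $\|F\|_2$. The symbol $\int$ without limits is the average over the unit circle. We write $K_r$ for constants that depend only on $r$ and may change from line to line.

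### 2.2 | Plant and delay

The decision $x_k\in\mathbb R^n$ is the output of a plant with input $u_k\in\mathbb R^n$:
$$V(z)\,x=W(z)\,u. \tag{1}$$

**Assumption 1.** $V$ and $W$ are coprime real polynomials of degree at most $D$, with $W(0)=0$, $V(1)=0$ and $W(1)=1$.

Coprimality gives $V(0)\ne0$, so $x_k$ is determined by earlier inputs. The condition $V(1)=0$ says that any set-point can be held with zero input. The condition $W(1)=1$ is a normalization. The main example is
$$W=z^\mu,\qquad V=\Delta^r,\qquad\text{that is,}\qquad u_k=\Delta^rx_{k+\mu}. \tag{2}$$
Here information from iteration $k$ first affects the decision at $k+\mu$, so $\mu=1$ means no delay. If $x$ is a position, then $r=1,2,3$ correspond to velocity, acceleration and jerk.

### 2.3 | Online optimization with an input cost

At iteration $k$, the agent incurs $f_k(x_k)$, observes $f_k$, and chooses $u_k$.

**Assumption 2.** The functions $f_k:\mathbb R^n\to\mathbb R$ are convex, 1-Lipschitz and fixed in advance.

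For a weight $\lambda>0$, the performance measure is
$$J=\sum_{k=1}^T\bigl(f_k(x_k)+\lambda\|u_k\|^2\bigr)-\min_{x_*\in\mathbb B^n}\sum_{k=1}^Tf_k(x_*). \tag{3}$$
Let $J^*$ be the infimum, over all randomized algorithms, of the supremum of $\mathbb E[J]$ over cost sequences. The decisions are unconstrained here; Proposition 1 treats $x_k\in\mathbb B^n$. Other radii and Lipschitz constants follow by scaling.

### 2.4 | Hard limits, constraints and bandit feedback

In the second problem, $x_k$ may depend only on feedback from iterations up to $k-\mu$. It must satisfy
$$x_k\in\mathcal X,\qquad\|\Delta^rx_k\|\le\varepsilon\qquad\text{for all }k. \tag{4}$$
There are also constraint functions $g_k$. Given $P\ge0$, a benchmark $x_{*,1},\dots,x_{*,T}\in\mathcal X$ is *admissible* if $g_k(x_{*,k})\le0$ for all $k$ and $\sum_k\|x_{*,k+1}-x_{*,k}\|\le P$.

**Assumption 3.** The set $\mathcal X$ is closed and convex, with $0\in\mathcal X\subset\mathbb B^n$. The functions $g_k:\mathbb R^n\to\mathbb R$ are convex, 1-Lipschitz and fixed in advance. An admissible benchmark exists.

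The dynamic regret and the constraint violation are
$$\mathrm{Reg}=\sum_{k=1}^T\bigl(f_k(x_k)-f_k(x_{*,k})\bigr),\qquad \mathrm{Vio}=\sum_{k=1}^T[g_k(x_k)]_+ .$$
Under two-point feedback, only the values of $f_k$ and $g_k$ at $x_k\pm\delta s_k$ are observed. We take $0<\delta\le1/T$ and independent uniform unit vectors $s_k$.

**Lemma 1** ([9]). *Let $\varphi$ be convex and $L$-Lipschitz, and let $\tilde\varphi(x)$ be its average over the ball of radius $\delta$ about $x$. Then $\tilde\varphi$ is convex and $L$-Lipschitz, and $|\tilde\varphi-\varphi|\le\delta L$. For a uniform unit vector $s$, the estimator*
$$\frac n{2\delta}\bigl(\varphi(x+\delta s)-\varphi(x-\delta s)\bigr)s \tag{5}$$
*has mean $\nabla\tilde\varphi(x)$ and second moment at most $c_0nL^2$, where $c_0$ is an absolute constant.*

After scaling, this formulation applies to the multiagent problem of [1, 2]. There $x$ stacks the local decisions, $f_k$ is the sum of the local costs, and $g_k$ is the largest component of the coupled constraint. Suppose that the agents know $\mathcal X$, share a random seed, and relay their function values to all others within $\mu$ iterations. Each agent can then run a copy of Algorithm 2 and apply its own component.

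## 3 | ONLINE OPTIMIZATION WITH SMOOTH DECISIONS AND DELAYS

For $\theta>0$, define
$$\Lambda(\theta)=\sum_{W(a)=0,\ |a|<1}\frac{1-|a|^2}{|1-a|^2}+\int\frac{\log\bigl(1+\theta|V|^2/|W|^2\bigr)}{|1-z|^2}, \tag{6}$$
where zeros are counted with multiplicity. A factor $z^\mu$ of $W$ contributes exactly $\mu$. Put
$$U=\min_{\alpha>0}\left\{\frac{\Lambda(2\alpha\lambda)}{2\alpha}+\frac{\alpha T}2\right\}. \tag{7}$$
The function in braces is strictly convex, because $\log(1+s)/s$ is convex and the sum in (6) is at least one. It diverges at both ends, so the minimizer exists and is unique.

By the Fejér–Riesz theorem, there is a real polynomial $B$ of degree at most $D$, without zeros in the closed unit disc, such that
$$|B|^2=|W|^2+\theta|V|^2\ \text{ on the unit circle},\qquad B(1)=1. \tag{8}$$

---
**ALGORITHM 1** Filtered online gradient method.

**Require:** The minimizer $\alpha$ in (7), and $B$ from (8) with $\theta=2\alpha\lambda$.

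**for** $k=1,\dots,T$ **do**

1. Observe a subgradient $d_k\in\partial f_k(x_k)$ and set $v_k=x_k-\alpha d_k$.
2. Solve $(By)_k=v_k$ for $y_k$.
3. Apply $u_k=(Vy)_k$.

**end for**

---

The plant output is $x=Wy$. Thus the filter $W/B$ acts inside the gradient loop. For the plant (2), the limit $\theta\to0$ gives the interleaved method $x_{k+\mu}=x_k-\alpha d_k$, as in [6].

The second algorithm divides time into blocks $I_1,I_2,\dots$ of length $\ell\ge\mu$. Its parameters are specified in Appendix E.

---
**ALGORITHM 2** Two-point method under a hard limit.

**Require:** $\ell,\eta,\sigma,\Gamma>0$. Set $Q_0=0$ and $w_1=\bar w_1=\bar w_0=0$.

**Decisions:** Put $y_k=\bar w_{t-1}$ for $k\in I_t$, and play
$$x=\Bigl(\frac{1+z+\dots+z^{\ell-1}}{\ell}\Bigr)^ry .$$

**When the feedback of block $t$ is complete:**

1. Set $\rho_t=e^{Q_{t-1}/\Gamma}$ and $\varphi_k=f_k/\rho_t+[g_k]_+$ for $k\in I_t$.
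2. Let $S_t$ be the sum over $k\in I_t$ of the estimators (5) for $\varphi_k$ at $x_k$. Set $w_{t+1}=\Pi_{\mathcal X}(w_t-\eta S_t)$.
3. Obtain $\bar w_{t+1}$ by moving $\bar w_t$ towards $w_{t+1}$ through the distance $\min\{2\sigma,\|w_{t+1}-\bar w_t\|\}$.
4. Set $Q_t=Q_{t-1}+\frac12\sum_{k\in I_t}\bigl([g_k(x_k+\delta s_k)]_++[g_k(x_k-\delta s_k)]_+\bigr)$.

---

The exponential weight is adapted from Sinha and Vaze [10]. Blocking has been used for delayed bandit feedback in [24]. Step 3 and the repeated averaging enforce (4) on every sample path.

## 4 | REGRET ANALYSIS

Fix $\theta>0$ and define the stable functions
$$b=\frac WB,\qquad q=\frac{1-b}{1-z},\qquad h=\frac{\theta V}{(1-z)B}. \tag{9}$$
The next two lemmas are classical in substance. The function $q$ is the optimal step-tracking error, and it is also a boundary reproducing kernel of a de Branges–Rovnyak space [25]. Appendix A gives direct proofs.

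**Lemma 2.** *Under Assumption 1,*
$$q(1)=\Lambda(\theta),\qquad\|h\|_2^2=\theta^2\Lambda'(\theta),\qquad\|q\|_2^2+\|h\|_2^2/\theta=\Lambda(\theta). \tag{10}$$
*Moreover, $Bq$ is a polynomial of degree less than $D$, and on the unit circle*
$$\overline Wq-\overline Vh=\overline{zBq}. \tag{11}$$

**Lemma 3.** *Let $x=bv$ and $u=(V/B)v$ for an arbitrary signal $v$. For every $x_*\in\mathbb R^n$,*
$$\sum_{k=1}^T\bigl(\|x_k-x_*\|^2+\theta\|u_k\|^2\bigr)\le\sum_{k=1}^T\|v_k-x_*\|^2+\Lambda(\theta)\|x_*\|^2. \tag{12}$$

The main step is to show that no algorithm, linear or not, improves on Algorithm 1. For a polynomial $F$ and a sequence $(\psi_j)_{j\ge0}$, write $(F^*\psi)_j=\sum_iF_i\psi_{j+i}$ for $j\ge0$.

**Lemma 4.** *Let $\lambda\ge1$ and $n\ge D+2$, and take $\alpha,\theta$ as in Algorithm 1. There is an exponentially decaying sequence $\psi$ with $V^*\psi=q$ and $W^*\psi=h$. If an integer $M\ge D$ satisfies*
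$$(\|V\|_1+\|W\|_1)\sum_{j>M-D}|\psi_j|\le T^{-2}, \tag{13}$$
*then $J^*\ge(1-2M/T)\,U-3/T$.*

The proof is in Appendix B. It passes the orthogonal increments used in [5] through the filter $q$. The resulting gradients are correlated, which favours the benchmark. The agent can partly predict them, but it must spend input energy to use the prediction. Identity (11) quantifies this exchange.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

1. *For all $T$, $\lambda$ and $n$, Algorithm 1 guarantees $J\le U$.*
2. *Fix the plant and $\lambda_0>0$. If $\lambda=\lambda_0\sqrt T$ and $n\ge D+2$, then*
$$J^*=\sqrt T\,\min_{a>0}\left\{\frac{\Lambda(2a\lambda_0)}{2a}+\frac a2\right\}-O\!\left(\frac{\log T}{\sqrt T}\right). \tag{14}$$

The scale $\lambda\asymp\sqrt T$ is the one at which regret and input cost are comparable. Theorem 1 shows that the plant matters only through its gain and its zeros in the unit disc. It also shows that one subgradient is as useful as the whole cost function. For the plant (2), the formula holds uniformly over a much wider range.

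**Theorem 2.** *For the plant (2), with $\lambda\ge1$ and $n\ge\max\{\mu,r\}+2$,*
$$\Bigl(1-K_r\frac{U^2\log T}{T^2}\Bigr)U-\frac3T\le J^*\le U. \tag{15}$$
*Fix $r$ and put $\tau=(\lambda^2/T)^{1/(4r-1)}$. If $\mu/\tau\to0$ and $\tau\log T/T\to0$, then*
$$J^*=(1+o(1))\,C_r\,\lambda^{\frac1{4r-1}}\,T^{\frac{2r-1}{4r-1}},\qquad C_r=\frac{4r-1}{4r-2}\,2^{\frac1{4r-1}}\left(\frac{2r-1}{2r\sin\frac{\pi}{2r}}\right)^{\frac{2r}{4r-1}}. \tag{16}$$

Theorems 1 and 2 are proved in Appendix C. The first constants are $C_1\approx1.19$, $C_2\approx1.33$ and $C_3\approx1.55$.

Algorithm 1 may leave the unit ball. The next result, proved in Appendix D, shows that this freedom does not affect the leading constant in (14) when $W$ is a pure delay.

**Proposition 1.** *In the setting of Theorem 1(2), let $W=z^\mu$. If $x_1,\dots,x_T$ must lie in $\mathbb B^n$, the minimax value is $(1+o(1))U$.*

Finally, we turn to the hard limit. Define
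$$\ell_\varepsilon=\Bigl(\frac{1+P}{\varepsilon^2T}\Bigr)^{\frac1{2r-1}},\qquad \mathcal R(a)=\min\Bigl\{T,\sqrt{(1+P)\,T\,(a+\ell_\varepsilon)}\Bigr\}.$$

**Theorem 3.** *Suppose that Assumptions 2 and 3 hold.*

1. *Algorithm 2, with the parameters of Appendix E, always satisfies (4). For every admissible benchmark,*
$$\mathbb E[\mathrm{Reg}]\le K_r\mathcal R(n+\mu),\qquad\mathbb E[\mathrm{Vio}]\le K_r\mathcal R(n+\mu)\log T. \tag{17}$$
*If values and subgradients at $x_k$ are observed, $\mathcal R(n+\mu)$ can be replaced by $\mathcal R(\mu)$.*
2. *Let $\mathcal X=\mathbb B^n$. Every algorithm that satisfies (4), even one that observes the whole functions, has $\mathbb E[\mathrm{Reg}]\ge c\,\mathcal R(\mu)$ on some instance. If $n\ge T$, it also has $\mathbb E[\mathrm{Vio}]\ge c\,\mathcal R(\mu)$ on some instance. Here $c>0$ is absolute.*

The proof is in Appendix E. Theorem 3 says that a limit on the $r$th difference costs as much as an additional delay of order $\ell_\varepsilon$. If $\ell_\varepsilon\ge n+\mu$, delayed two-point feedback gives the same regret order as immediate full information. For jerk, this order is $\min\{T,(1+P)^{3/5}T^{2/5}\varepsilon^{-1/5}\}$.

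## 5 | NUMERICAL EXAMPLE

For jerk, all quantities are explicit. Given $m>0$, put
$$B=1+m\Delta+\frac{m(m+1)}2\Delta^2+\frac{m(m+1)^2(m+2)}{4(2m+3)}\Delta^3.$$
On the unit circle, $\Delta+\overline\Delta=|\Delta|^2$. Expanding with this identity gives $|B|^2=1+\theta|\Delta|^6$, where
$$\theta=\frac{m(m+1)^3(m+2)^3(m+3)}{16(2m+3)^2}.$$
The zeros of $B$ cannot cross the circle as $m$ increases from zero, so $B$ is the factor in (8). Lemma 2 gives $\Lambda=b'(1)=\mu+m$. Algorithm 1 becomes
$$(Bx)_{k+\mu}=x_k-\alpha d_k .$$
For large $m$, the leading part of $B$ is $1+2s+2s^2+s^3$ with $s=m\Delta/2$. This is the third-order Butterworth polynomial, familiar from linear-quadratic control [26].

Take $T=10^4$, $\mu=5$ and $m=20$. The optimality condition $\alpha^2T=\Lambda-\theta\Lambda'$ gives $\alpha\approx0.0463$, which corresponds to $\lambda\approx1.66\times10^7$. Algorithm 1 then guarantees $J\le U\approx501.5$. Without a jerk cost, the corresponding bound is $\sqrt{\mu T}\approx223.6$.

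For comparison, delayed gradient descent $x_{k+\mu}=x_{k+\mu-1}-\eta d_k$ has worst-case cost above $6000$ for every constant step-size $\eta>0$. If $\eta\le5\times10^{-5}$, a constant unit gradient gives regret at least $T-\eta T^2/2\ge7500$. For larger $\eta$, alternating unit gradients give $J\ge16\lambda\eta^2(T-7)-\eta T>6000$. These figures are evaluations of the formulas, not simulations.

## 6 | CONCLUSION

This paper determined how much regret an online optimizer must accept in order to move smoothly. Under a quadratic input cost, the minimax value is governed by the step-tracking cost of the plant. Under a hard limit, smoothness acts as an additional delay of explicit length.

The exact constants concern fixed benchmarks, first-order feedback and dimension at least $D+2$. For hard limits, we obtained orders only. That result uses a known budget $P$ and leaves a logarithmic gap in the violation. Its dimension term is the usual two-point rate [8, 9], for which we have not proved a separate lower bound. Exact constants for hard limits and for general multivariable plants remain open.

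## APPENDIX A: PROOFS OF LEMMAS 2 AND 3

We first prove Lemma 2. On the unit circle, (8) gives
$$|b|^2+\theta|V/B|^2=1. \tag{A1}$$
Since $b$ has real coefficients and $b(1)=1$,
$$|q|^2+\frac{|h|^2}\theta=\frac{|1-b|^2+1-|b|^2}{|1-z|^2}=\frac{2\operatorname{Re}(1-b)}{|1-z|^2}=\sum_jb_j\frac{|1-z^j|^2}{|1-z|^2}.$$
Integrating yields $\|q\|_2^2+\|h\|_2^2/\theta=\sum_jjb_j=b'(1)=q(1)$.

Write $b=b_{\rm in}b_{\rm out}$, where $b_{\rm in}$ is the Blaschke product of the zeros of $W$ in the open disc, normalized by $b_{\rm in}(1)=1$. Logarithmic differentiation shows that $b_{\rm in}'(1)$ is the sum in (6). The rational function $b_{\rm out}$ is outer, so Poisson's formula gives, for $0<\varrho<1$,
$$\frac{-\log|b_{\rm out}(\varrho)|}{1-\varrho}=\int\frac{1+\varrho}{|1-\varrho z|^2}\log\frac1{|b|}.$$
Let $\varrho\to1$. Dominated convergence applies because $|1-\varrho z|^2\ge\varrho|1-z|^2$ and $V(1)=0$. Thus $b_{\rm out}'(1)$ is the integral in (6), and $b'(1)=\Lambda$. Differentiating (6) gives $\theta^2\Lambda'=\int|h|^2$. This proves (10).

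The function $Bq=(B-W)/(1-z)$ is a polynomial of degree less than $D$. By (8),
$$\overline Wq-\overline Vh=\frac{\overline W-|B|^2/B}{1-z}=\frac{\overline W-\overline B}{1-z}=\overline{zBq},$$
where we used $(1-\bar z)/(1-z)=-\bar z$. This proves (11).

For Lemma 3, extend $v$ by $v_k=x_*$ for $k>T$. Identify a signal with its generating function, assigning $z^0$ to $k=1$. Then $v=\tilde v+x_*/(1-z)$ for a polynomial $\tilde v$, and
$$x-\frac{x_*}{1-z}=b\tilde v-qx_*,\qquad u=\frac VB\tilde v+\frac h\theta x_* .$$
Apply Parseval's identity to $\|x-x_*/(1-z)\|_2^2+\theta\|u\|_2^2$. By (A1) and (10), the square terms sum to $\|\tilde v\|_2^2+\Lambda\|x_*\|^2$. The cross term is $-2$ times the inner product of $\tilde v$ with
$$\frac{\overline Wq-\overline Vh}{\overline B}\,x_*=\overline{zq}\,x_* .$$
This function has only negative Fourier modes, so the cross term vanishes. Dropping the terms with $k>T$ proves (12). □

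## APPENDIX B: PROOF OF LEMMA 4

**The sequence $\psi$.** The non-negative Fourier modes of (11) give $W^*q=V^*h$. By coprimality, there are real polynomials $F_1,F_2$ with $F_1W+F_2V=1$. Put $\psi=F_1^*h+F_2^*q$. Since $(FG)^*=F^*G^*$, we obtain $V^*\psi=q$ and $W^*\psi=h$. The sequence $\psi$ decays exponentially because $q$ and $h$ are stable.

**Truncation.** Zero costs show that $J^*\ge0$, so we may assume $M<T$. Put $T'=T-M$. For $1\le s\le T'$, let $\psi^s$ agree with $\psi$ for $j\le T-s$ and vanish afterwards. Define $q^s=V^*\psi^s$ and $h^s=W^*\psi^s$. Then
$$W^*q^s=V^*h^s. \tag{B1}$$
Both $q^s$ and $h^s$ vanish for $j>T-s$. They agree with $q$ and $h$ for $j\le T-s-D$. By (13), each of $q,h,q^s,h^s$ has $\ell_1$-norm at most $T^{-2}$ on the indices $j>T-s-D$.

The first-order condition for (7) and Equation (10) give
$$\alpha^2T=\Lambda-\theta\Lambda'=\|q\|_2^2,\qquad\|h\|_2^2=2\alpha\lambda(\Lambda-\alpha^2T). \tag{B2}$$
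Put $\gamma=1/\|q\|_2=1/(\alpha\sqrt T)$. Since $q_0=1$, we have $\gamma\le1$.

**The costs.** We construct random unit vectors $\xi_1,\dots,\xi_{T'}$. Given those with index less than $s$, consider
$$a_k=\sum_{t<s}q_{k-t}\xi_t,\qquad k\ge s.$$
Since $\deg(Bq)<D$, we have $\sum_iB_ia_{k-i}=0$ for $k\ge s+D$. As $B_0\ne0$, these vectors span a space of dimension at most $D$.

Because $n\ge D+2$, some unit vector is orthogonal to all of them and to $\sum_{t<s}\xi_t$. Select one by a fixed rule, and multiply it by an independent fair sign to obtain $\xi_s$. Define
$$d_k=\gamma\sum_{s\le\min\{k,T'\}}q^s_{k-s}\xi_s,\qquad p_k=\gamma\sum_{s\le\min\{k,T'\}}h^s_{k-s}\xi_s,\qquad f_k(x)=\langle d_k,x\rangle .$$

For $k\le T-D$, repeated use of Pythagoras' theorem gives $\|d_k\|^2\le\gamma^2\|q\|_2^2=1$. For $k>T-D$, we have $\|d_k\|\le T\cdot T^{-2}$. Thus Assumption 2 holds. The distribution of the costs has finite support and does not depend on the algorithm.

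Orthogonality also gives $\|\sum_s\xi_s\|=\sqrt{T'}$. Since $|\sum_jq^s_j-\Lambda|\le2T^{-2}$,
$$-\min_{x_*\in\mathbb B^n}\sum_kf_k(x_*)=\Bigl\|\sum_kd_k\Bigr\|\ge\gamma\Lambda\sqrt{T'}-\frac2T. \tag{B3}$$

**The agent's cost.** Fix any algorithm and condition on its random seed. Define $y$ by $Vy=u$, so that $x=Wy$. The vector $y_k$ depends only on the $\xi_s$ with $s\le k$. Hence
$$\chi^s_j=\mathbb E\langle\xi_s,y_{s+j}\rangle$$
vanishes for $j<0$. Using this fact and (B1),
$$\mathbb E\sum_k\langle d_k,x_k\rangle=\gamma\sum_s\sum_{j=0}^{T-s}(W^*q^s)_j\chi^s_j=\gamma\sum_s\sum_{j=0}^{T-s}(V^*h^s)_j\chi^s_j=\mathbb E\sum_k\langle p_k,u_k\rangle .$$
We have $\langle p,u\rangle+\lambda\|u\|^2\ge-\|p\|^2/(4\lambda)$. The $\xi_s$ are martingale differences, so
$$\mathbb E\sum_k\|p_k\|^2=\gamma^2\sum_s\|h^s\|_2^2\le\gamma^2T\bigl(\|h\|_2^2+T^{-4}\bigr).$$
Combining these facts with (B2), (B3) and $\lambda\ge1$ gives
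$$\mathbb E[J]\ge\frac\Lambda\alpha\sqrt{1-\frac MT}-\frac{\Lambda-\alpha^2T}{2\alpha}-\frac3T\ge U-\frac\Lambda\alpha\cdot\frac MT-\frac3T .$$
Finally, $\Lambda/\alpha\le2U$. Averaging over the seed shows that some cost sequence in the finite support forces the stated bound. □

## APPENDIX C: PROOFS OF THEOREMS 1 AND 2

**Theorem 1.** In Algorithm 1, convexity and $\|d_k\|\le1$ give
$$\|v_k-x_*\|^2\le\|x_k-x_*\|^2-2\alpha\bigl(f_k(x_k)-f_k(x_*)\bigr)+\alpha^2 .$$
Insert this into (12). The terms $\|x_k-x_*\|^2$ cancel. With $\theta=2\alpha\lambda$ and $\|x_*\|\le1$, we obtain $2\alpha J\le\Lambda+\alpha^2T$, which is part 1.

If $\lambda=\lambda_0\sqrt T$, then $\alpha=a/\sqrt T$, where $a$ is the minimizer in (14). Hence $\theta$ and $\psi$ do not depend on $T$. Condition (13) holds with $M=O(\log T)$, and Lemma 4 gives part 2.

**Theorem 2.** For the plant (2),
$$\Lambda(\theta)=\mu+\frac1\pi\int_0^\pi\frac{\log\bigl(1+\theta(2\sin\frac\omega2)^{2r}\bigr)}{(2\sin\frac\omega2)^2}\,d\omega .$$
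Substitute $s=\theta^{1/(2r)}\omega$. Since $2\omega/\pi\le2\sin(\omega/2)\le\omega$, dominated convergence gives
$$\lim_{\theta\to\infty}\frac{\Lambda(\theta)-\mu}{\theta^{1/(2r)}}=\frac1\pi\int_0^\infty\frac{\log(1+s^{2r})}{s^2}\,ds=\frac1{\sin\frac\pi{2r}}. \tag{C1}$$
In particular, $L:=\max\{1,\theta^{1/(2r)}\}\le K_r\Lambda(\theta)$ for all $\theta>0$.

The lower bound in (15) is trivial if $U>T$, so assume $U\le T$. At the optimal $\theta$, the arithmetic–geometric mean inequality gives $\Lambda\le U^2/T\le T$.

We next locate the zeros of $B$. Write a zero as $e^{2iw}$ with $w$ complex. The identity $B(z)B(1/z)=1+\theta\bigl((1-z)(1-1/z)\bigr)^r$ gives $\theta(2\sin w)^{2r}=-1$. Therefore
$$\sinh|\operatorname{Im}w|\ge|\operatorname{Im}\sin w|\ge\frac{\sin\frac{\pi}{2r}}{2L}.$$
Every zero thus has modulus at least $e^{1/(K_rL)}$. Expanding $1/B$ as a product of at most $r$ geometric series, we find that $h=\theta\Delta^{r-1}/B$ satisfies
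$$|h_j|\le K_r\,\theta\,(j+1)^{r-1}e^{-j/(K_rL)} .$$
The relation $W^*\psi=h$ reads $\psi_{j+\mu}=h_j$. Also $\theta\le L^{2r}$ and $L\le K_rT$. Hence (13) holds for some
$$M\le2\max\{\mu,r\}+K_rL\log T\le K_r\Lambda\log T\le K_r\frac{U^2}T\log T.$$
Lemma 4 proves (15).

For (16), substitute $\alpha=a\sqrt{\tau/T}$ in (7). Then $\theta=2a\tau^{2r}$ and
$$\frac U{\sqrt{\tau T}}=\min_{a>0}\left\{\frac{\Lambda(2a\tau^{2r})}{2a\tau}+\frac a2\right\}.$$
The hypothesis $\mu/\tau\to0$ implies $\tau\to\infty$. By (C1), the convex functions in braces converge pointwise to
$$\frac{(2a)^{1/(2r)-1}}{\sin\frac\pi{2r}}+\frac a2 .$$
This limit diverges at both ends, so the minima converge to its minimum, which is $C_r$. Finally, $\sqrt{\tau T}=\lambda^{1/(4r-1)}T^{(2r-1)/(4r-1)}$, and the relative error in (15) tends to zero. □

## APPENDIX D: PROOF OF PROPOSITION 1

The lower bound follows from Theorem 1. For the upper bound, keep $\alpha$ and $\theta$ from Algorithm 1 and fix $\nu\in(0,1/2)$. The implied constants below do not depend on $T$.

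**A modified filter.** Apply (8) and (9) with $|V|^2$ replaced by $|V|^2+\nu|1-z|^2$. By the Fejér–Riesz theorem, this is the squared modulus of a polynomial that again satisfies Assumption 1. Denote the resulting filter by $b$ and put $\Lambda_\nu=b'(1)$. By (6), $\Lambda_\nu\to\Lambda$ as $\nu\to0$.

Now $|b|<1$ on the closed disc except at $z=1$. Hence
$$E_1=\frac z{1-z}-\frac{\Lambda_\nu b}{1-b},\qquad E_2=\frac{\Lambda_\nu Vb}{1-b}$$
are stable. Put $\eta=\alpha/\Lambda_\nu=O(T^{-1/2})$. On the circle, $\operatorname{Re}\frac z{1-z}=-\frac12$ and $\theta|Vb|^2\le1-|b|^2$. It follows that
$$\eta\operatorname{Re}\bigl(E_1+\tfrac12\bigr)+\lambda\eta^2|E_2|^2=\frac\alpha2-\frac\alpha2\cdot\frac{1-|b|^2-\theta|Vb|^2}{|1-b|^2}\le\frac\alpha2. \tag{D1}$$

**The decisions.** Choose a smooth function $\phi$ on $[0,\infty)$ with $0\le\phi''\le1$, with $\phi(s)=s^2/2$ for $s\le1-\nu$, and with $\phi'(s)=1$ for $s\ge1+\nu$. Put $\Phi(y)=\phi(\|y\|)$. Then $\nabla\Phi$ takes values in $\mathbb B^n$, the Hessian is Lipschitz with $0\preceq\nabla^2\Phi\preceq I$, and $\Phi(y)\ge\|y\|-\frac12-\nu$.

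With $d_k\in\partial f_k(x_k)$, play
$$x_k=\nabla\Phi(\tilde x_k),\qquad\tilde x=-\frac{\alpha b}{1-b}\,d .$$
This respects the delay because $z^\mu$ divides $b$. Set the last $\mu$ inputs to zero, since they do not affect $x_1,\dots,x_T$.

**The cost.** Put $m_k=-\eta\sum_{s\le k}d_s$ and $H_k=\nabla^2\Phi(m_{k-1})$. Then $\tilde x_k=m_{k-1}+\eta(E_1d)_k$ and $V\tilde x=-\eta E_2d$. Taylor expansion and $V(1)=0$ give
$$\begin{aligned}
x_k&=\nabla\Phi(m_{k-1})+\eta H_k(E_1d)_k+O(\eta^2),\\
(Vx)_k&=-\eta H_k(E_2d)_k+O(\eta^2),\\
\langle d_k,\nabla\Phi(m_{k-1})\rangle&=\frac{\Phi(m_{k-1})-\Phi(m_k)}\eta+\frac\eta2\langle d_k,H_kd_k\rangle+O(\eta^2).
\end{aligned}$$
By convexity, the regret is at most $\sum_k\langle d_k,x_k\rangle+\|m_T\|/\eta$. Using $H_k^2\preceq H_k$ and $\lambda\eta=O(1)$, we obtain
$$J\le\frac{\frac12+\nu}\eta+\sum_k\Bigl(\eta\bigl\langle d_k,H_k((E_1+\tfrac12)d)_k\bigr\rangle+\lambda\eta^2\bigl\|H_k^{1/2}(E_2d)_k\bigr\|^2\Bigr)+O(1).$$

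Split time into intervals of length $\lceil T^{1/4}\rceil$. On each interval, replace $H_k$ by its first value $H$. This costs $O(\eta^2T^{1/4})$ per iteration. Next replace $d$ by its restriction to the interval. By stability, this costs $O(\eta)$ per interval. Both errors total $O(T^{1/4})$.

Apply Parseval's identity and (D1) to the restricted signal $H^{1/2}d$. Each interval contributes at most $\alpha/2$ times its length. Thus
$$J\le(1+2\nu)\frac{\Lambda_\nu}{2\alpha}+\frac{\alpha T}2+O(T^{1/4}).$$
Divide by $U$, let $T\to\infty$, and then let $\nu\to0$. □

## APPENDIX E: PROOF OF THEOREM 3

**Parameters.** Put $c_1=2\sqrt{1+c_0}$ and
$$\ell=n+\mu+\bigl\lceil(2^rc_1)^{2/(2r-1)}\ell_\varepsilon\bigr\rceil,\qquad\eta=\sqrt{\frac{1+P}{\ell T}},\qquad\sigma=c_1\eta\ell .$$
The parameter $\Gamma$ is chosen after (E4). Assumption 3 implies $[g_k]_+\le2$ on $\mathcal X$. If $(1+P)\ell>T$, let the algorithm stay at the origin. Both measures are then at most $2T$, which proves (17). Assume from now on that $(1+P)\ell\le T$.

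**Feasibility.** The decisions in block $t$ use feedback only from blocks up to $t-2$, so they respect the delay. They are convex combinations of points of $\mathcal X$. Since $\Delta^rx=\ell^{-r}(1-z^\ell)^ry$ and $\|y_k-y_{k-\ell}\|\le2\sigma$,
$$\|\Delta^rx_k\|\le2^r\sigma\ell^{-r}\le\varepsilon .$$
Moreover, $\|x_k-\bar w_t\|\le2(r+1)\sigma$ for $k\in I_t$.

**One block.** Let $\mathbb E_t$ denote expectation given the directions of the earlier blocks. Under this conditioning, $\rho_t$ and the decisions in $I_t$ are fixed, and the estimators in $I_t$ are independent. Each $\varphi_k$ is convex and 2-Lipschitz. Lemma 1 gives
$$\mathbb E_t\|S_t\|^2\le4\ell^2+4c_0n\ell\le c_1^2\ell^2 .$$
The distance $\beta_t=\|w_t-\bar w_t\|$ satisfies $\beta_{t+1}\le[\beta_t+\eta\|S_t\|-2\sigma]_+$. Squaring, as in the usual drift bound for a queue, gives
$$\mathbb E_t\beta_{t+1}^2\le\beta_t^2-2\sigma\beta_t+5\sigma^2. \tag{E1}$$

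Extend the benchmark by its last value. Let $a_t$ be its value at the start of block $t$, and let $P_t$ be its path length from that time to the start of block $t+1$. Put $e_t=\sum_{k\in I_t}(\varphi_k(x_k)-\varphi_k(x_{*,k}))$. Lemma 1 and convexity give
$$e_t\le\mathbb E_t\langle S_t,w_t-a_t\rangle+2\ell\bigl(\beta_t+2(r+1)\sigma+P_t\bigr)+4\delta\ell. \tag{E2}$$
Non-expansiveness of the projection gives
$$2\eta\langle S_t,w_t-a_t\rangle\le\|w_t-a_t\|^2-\|w_{t+1}-a_{t+1}\|^2+4P_t+\eta^2\|S_t\|^2. \tag{E3}$$
Define $Z_t=\|w_t-a_t\|^2/(2\eta)+\beta_t^2/(c_1\eta)$, which lies in $[0,6/\eta]$. Since $\ell\le1/\eta$, Equations (E1)–(E3) imply
$$e_t\le Z_t-\mathbb E_tZ_{t+1}+K_r\bigl(\eta\ell^2+P_t/\eta+\delta\ell\bigr).$$

**Summation.** Let $Q$ be the final value of $Q_t$, and put $Y=e^{Q/\Gamma}$. The weights $\rho_t$ are non-decreasing and at most $Y$. Summation by parts gives $\sum_t\rho_t(Z_t-Z_{t+1})\le6Y/\eta$. Therefore
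$$\mathbb E\sum_t\rho_te_t\le R\,\mathbb E[Y],\qquad R=K_r\sqrt{(1+P)\ell T}\ge\ell, \tag{E4}$$
where the constant does not depend on $\Gamma$. Choose $\Gamma=6(R+1)$.

Each iteration adds to $Q_t$ an amount between $[g_k(x_k)]_+$ and $[g_k(x_k)]_++\delta$. Thus $\mathrm{Vio}\le Q$ and $Q_t-Q_{t-1}\le3\ell\le\Gamma$. It follows that
$$\rho_t(Q_t-Q_{t-1})\ge\frac\Gamma e\bigl(e^{Q_t/\Gamma}-e^{Q_{t-1}/\Gamma}\bigr).$$
Since $[g_k(x_{*,k})]_+=0$ and $\delta T\le1$,
$$\sum_t\rho_te_t\ge\mathrm{Reg}+\frac\Gamma e(Y-1)-Y .$$
Together with (E4), this gives
$$\mathbb E[\mathrm{Reg}]+(R+1)\,\mathbb E[Y]\le3(R+1).$$
The regret bound follows. Because $\mathrm{Reg}\ge-2T$, we also have $\mathbb E[Y]\le2T+3$. Jensen's inequality gives $\mathbb E[\mathrm{Vio}]\le\Gamma\log(2T+3)$, which completes (17).

With first-order feedback, use subgradients of $\varphi_k$ and set $\delta=0$. Then $\|S_t\|\le2\ell$, so $n$ can be omitted from $\ell$.

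**Lower bounds.** We use random signs on blocks and segments, as in the lower bounds for delay and dynamic regret [6, 7]. Redefine
$$S=\min\{T,\lfloor1+P/2\rfloor\},\qquad\ell=\min\bigl\{\lfloor T/S\rfloor,\max\{\mu,\lfloor\ell_\varepsilon/32\rfloor\}\bigr\},\qquad m=\Bigl\lfloor\frac T{S\ell}\Bigr\rfloor .$$
Take $S$ segments, each with $m$ blocks of length $\ell$, and use zero functions afterwards. Give each block $t$ an independent fair sign $\zeta_t$. A benchmark in $\mathbb B^n$ that is constant on each segment has path length at most $2(S-1)\le P$.

Fix the algorithm's seed and the earlier signs, and compare the two trajectories for $\zeta_t=\pm1$. Their difference vanishes before block $t$ and has $r$th differences of norm at most $2\varepsilon$. Summing $r$ times bounds it by $2\varepsilon\ell^r$ within the block. If $\ell\le\mu$, the difference vanishes throughout the block.

If $\ell>\mu$, then $\ell\le\ell_\varepsilon/32$ and $S\ge(1+P)/4$, so $\varepsilon^2\ell^{2r}\le S\ell/(8T)\le1/(8m)$. In both cases, every coordinate $i$ and every $k$ in block $t$ satisfy
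$$\bigl|\mathbb E[\zeta_t[x_k]_i]\bigr|\le\frac1{\sqrt{8m}}. \tag{E5}$$

For the regret, take $g_k=0$ and $f_k(x)=\zeta_t[x]_1$ on block $t$. By Khintchine's inequality, the best fixed point of each segment has expected cost at most $-\ell\sqrt{m/2}$. With (E5) and $m\ge T/(2S\ell)$,
$$\mathbb E[\mathrm{Reg}]\ge S\ell\sqrt{m/8}\ge\tfrac14\sqrt{S\ell T}\ge c\,\mathcal R(\mu).$$

For the violation, let $n\ge T$ and $f_k=0$. If block $t$ is the $i$th block of its segment, take $g_k(x)=m^{-1/2}-\zeta_t[x]_i$ on that block. The unit vector with the corresponding coordinates $\zeta_t/\sqrt m$ is feasible throughout the segment, so Assumption 3 holds. By (E5), $\mathbb E[g_k(x_k)]\ge1/(2\sqrt m)$. Hence $\mathbb E[\mathrm{Vio}]\ge S\ell\sqrt m/2\ge c\,\mathcal R(\mu)$.

In each case, averaging over the finitely many sign patterns gives a fixed instance with the stated bound. □
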